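\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathcal{T}_{\rm ILB}}
\newcommand{\QI}{Q_{\rm ILB}}
\newcommand{\Qb}{Q_{\beta^*}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof of the Action-Value Gap\\
for Imagination-Limited Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning has to assign values to actions that the data
never show. Imagination-Limited Q-learning (ILQ) predicts these values with a
learned model and caps them at the best in-sample value. Its main theorem
bounds the gap between the resulting fixed point and the support-constrained
optimal Q-function. The published proof passes through a contraction theorem,
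two auxiliary theorems and a case analysis. We obtain the same bound, with the
same constants, from one inequality in one unknown. Specifically, we cap the
optimal Q-function as well, and compare the two capped objects. The argument
also repairs the published one, because the ILQ operator is in general not a
contraction, although its square is. A two-state example shows that the bound
is attained. It also shows that the policy-distance constants must cover the
actions at which the gap is measured, as the published proof tacitly assumes.
Without that convention the bound is false, and our proof identifies the
missing term.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), an agent must find a good policy using
only transitions logged by a behavior policy \citep{levine2020}. It cannot try
an out-of-distribution (OOD) action to check an estimate, so a value that is
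too high may survive and spread through bootstrapping. Two remedies are common.
1) Policy constraint: the agent is kept near the logged actions
\citep{fujimoto2019,kumar2019}. 2) Value regularization: the values of other
actions are penalized or overwritten \citep{kumar2020,lyu2022}.

Imagination-Limited Q-learning (ILQ) \citep{liu2025} is of the second kind. The
target for an OOD action is the smaller of a model-based backup and the best
in-sample value. The main guarantee, Theorem~4 of that paper, bounds the gap
between the fixed point $\QI$ and the support-constrained optimum $\Qb$. Its
proof has three layers. It first argues, in four cases, that the operator is a
$\gamma$-contraction. It then develops two auxiliary theorems to estimate how
far the operator moves $\Qb$. Finally, it solves separate recursions for
in-sample and OOD actions, comparing each branch of the minimum with $\Qb$.

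Our observation is that \emph{the two branches estimate different things}. The
model-based backup estimates $\Qb(s,a)$, while the cap estimates the optimal
in-sample state value $V(s)$. Their minimum should therefore be compared with
$C=\min\{\Qb,V\}$. Two minima are close whenever their arguments are close, so
we never ask which branch is active. The error $e=\nrm{\QI-C}$ satisfies
\begin{equation}\label{eq:key}
  e\le\gamma(e+g)+m+|\delta|,
\end{equation}
where $g$ is the one-step policy mismatch, $m$ is the one-step model error and
$\delta$ is the offset of ILQ. Solving Eq.~\eqref{eq:key} for $e+g$ gives
exactly the published bound.

The proof is self-contained and does not use a contraction property of the ILQ
operator. This matters, since the $\gamma$-contraction claimed in Theorem~1 of
\citet{liu2025} does not hold. We recover the convergence part of that theorem
by a separate short argument. We also make explicit the range of actions in the
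definition of the constants, and prove the gap bound for every choice of that
range.

\section{Background}

We consider a tabular Markov decision process (MDP) with finite state set
$\cS$, finite action set $\cA\subset\mathbb{R}^d$, reward $r$, transition
kernel $P$ and discount $\gamma\in[0,1)$. For $v:\cS\to\mathbb{R}$, write
$(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. A function of $s$ is also regarded as
a function of $(s,a)$. We repeatedly use an elementary fact.
\begin{quote}
\textbf{Non-expansion.} If two finite lists differ entrywise by at most $c$,
then their maxima differ by at most $c$. So do their minima, and their averages
under a common probability vector.
\end{quote}
Indeed, each of these operations is monotone and commutes with adding a
constant.

\subsection{Offline Reinforcement Learning}

Let $B(s)$ and $\Pi(s)$ be the supports of the behavior policy
$\beta(\cdot\mid s)$ and the learned policy $\pi(\cdot\mid s)$. A pair $(s,a)$
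is \emph{in-sample} if $a\in B(s)$, and OOD otherwise. Put
\[
  M_\beta Q(s)=\max_{a\in B(s)}Q(s,a),\qquad
  M_\pi Q(s)=\max_{a\in\Pi(s)}Q(s,a).
\]
The second quantity is written $\max_{a\sim\pi}Q(s,a)$ by \citet{liu2025}. By
non-expansion, the support-constrained operator $Q\mapsto r+\gamma PM_\beta Q$
is a $\gamma$-contraction. Its fixed point $\Qb$ satisfies
\begin{equation}\label{eq:opt}
  \Qb=r+\gamma PV\quad\text{on }\cS\times\cA,
  \qquad\text{where } V:=M_\beta\Qb .
\end{equation}
For each state, fix an action $b_s\in B(s)$ with $\Qb(s,b_s)=V(s)$.

\section{Related Work}

\subsection{Model-free Offline RL}

Backups restricted to the data support appear in BCQ \citep{fujimoto2019} and
BEAR \citep{kumar2019}. MCQ \citep{lyu2022} uses the best in-sample value as an
OOD target, and exploits the fact that such targets cannot raise the maximum at
a state. We use this fact for $C$. SVR \citep{mao2023} describes the fixed
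point of a regularized operator explicitly, both on and off the support. The
usual route to a fixed-point gap combines a contraction with a one-step
residual; \citet{yang2026} give a recent instance for a different operator.

The closest work is \citet{liu2025}, to whom the operator, the assumptions and
the bound are due. We know of no other proof of their bound. Our contribution
is the comparison with $C$. The remaining tools are classical: reasoning by
non-expansion follows \citet{littman1996}, and contraction of a power of a
dynamic programming operator goes back to \citet{denardo1967}.

\subsection{Model-based Offline RL}

Analyses of model-based methods such as MOPO \citep{yu2020} turn a one-step
model error into a value error, in the manner of the simulation lemma
\citep{kearns2002}. The first step of our proof is this standard one-step
calculation, which also underlies Theorems~2 and~3 of \citet{liu2025}. We write
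it out in full.

\section{Capped Comparison Method}

Subsection~\ref{sec:operator} recalls the operator and shows that its fixed
point is well defined. Subsection~\ref{sec:theory} introduces the comparison
function and states the main theorem. Both proofs are in the Appendix.

\subsection{Imagination-Limited Bellman Operator}\label{sec:operator}

\begin{definition}[\citealp{liu2025}]
Given a learned reward $\widehat r$, a learned transition kernel $\widehat P$
and an offset $\delta\in\mathbb{R}$, let
\[
  y^Q_{\rm img}=\widehat r+\gamma\widehat PM_\pi Q,\qquad
  y^Q_{\rm lmt}=M_\beta Q .
\]
The Imagination-Limited Bellman (ILB) operator sends $Q$ to
\begin{equation}\label{eq:ilb}
  \T Q(s,a)=
  \begin{cases}
    r(s,a)+\gamma(PM_\pi Q)(s,a), & a\in B(s),\\[2pt]
    \min\{y^Q_{\rm img}(s,a),\,y^Q_{\rm lmt}(s)\}+\delta, & a\notin B(s).
  \end{cases}
\end{equation}
\end{definition}

The cap $y^Q_{\rm lmt}$ carries no factor $\gamma$, so one application of $\T$
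need not reduce distances (Subsection~\ref{sec:ablation}). However, the cap
reads only in-sample entries, and these are discounted by the preceding
application.

\begin{theorem}[\textbf{Convergence}]\label{thm:conv}
The map $\T^2$ is a $\gamma$-contraction in the supremum norm. The operator
$\T$ has exactly one fixed point $\QI$, and $\T^nQ\to\QI$ for every $Q$.
\end{theorem}

\subsection{Theoretical Analysis}\label{sec:theory}

We keep the hypotheses of \citet{liu2025}.
\begin{enumerate}
  \item Bounded rewards: $|r(s,a)|\le r_{\max}$.
  \item Lipschitz rewards: $|r(s,a)-r(s,a')|\le\ell\,\nrm{a-a'}$.
  \item Model accuracy: at every OOD pair,
  \[
    |\widehat r(s,a)-r(s,a)|\le\frac{\zeta_r}{\sqrt D},\qquad
    \lVert\widehat P(\cdot\mid s,a)-P(\cdot\mid s,a)\rVert_1
    \le\frac{\zeta_P}{\sqrt D}.
  \]
\end{enumerate}
Here $D$ reflects the size of the dataset. The third hypothesis is assumed
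there to hold with probability at least $1-\zeta$. Our argument is
deterministic on that event, so the conclusion holds with the same probability.

The bound also involves two distances, which \citet{liu2025} write as
$\epsilon_\pi=\max_s\nrm{\pi(s)-\beta(s)}$ and
$\epsilon_P=\nrm{P^\pi-P^\beta}$. In their proofs $\pi(s)$ and $\beta(s)$ are
actions. The action $\beta(s)$ plays the role of $b_s$. The action $\pi(s)$
stands both for the action selected in a backup and, in their estimate of the
cap, for the arbitrary OOD action at which the gap is measured. To make this
explicit, let $E(s)\subseteq\cA$ be the set over which $\pi(s)$ ranges. We
require only that $E(s)\cap\Pi(s)\ne\emptyset$, and set
\begin{equation}\label{eq:eps}
  \epsilon_\pi=\max_{s,\;a\in E(s)}\nrm{a-b_s},\qquad
  \epsilon_P=\max_{s,s',\;a\in E(s)}
  \bigl|P(s'\mid s,a)-P(s'\mid s,b_s)\bigr| .
\end{equation}
Letting $\beta(s)$ range over all of $B(s)$, or using the row-sum norm for
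$\epsilon_P$, can only enlarge these constants, so those conventions are
covered too. The one-step policy mismatch and model error are
\[
  g=\ell\epsilon_\pi+\frac{\gamma|\cS|r_{\max}}{1-\gamma}\,\epsilon_P,\qquad
  m=\frac{\zeta_r}{\sqrt D}
    +\frac{\gamma r_{\max}}{1-\gamma}\,\frac{\zeta_P}{\sqrt D}.
\]

\begin{definition}
The capped optimal value is $C(s,a)=\min\{\Qb(s,a),V(s)\}$.
\end{definition}

\begin{theorem}[\textbf{Action-value gap}]\label{thm:gap}
Under hypotheses 1--3, let $K=(g+m+|\delta|)/(1-\gamma)$, that is,
\[
  K=\frac{1}{1-\gamma}\frac{\zeta_r}{\sqrt D}
   +\frac{\ell}{1-\gamma}\epsilon_\pi
   +\frac{\gamma|\cS|r_{\max}}{(1-\gamma)^2}\epsilon_P
   +\frac{\gamma r_{\max}}{(1-\gamma)^2}\frac{\zeta_P}{\sqrt D}
   +\frac{|\delta|}{1-\gamma}.
\]
Then
\begin{equation}\label{eq:capped}
  \nrm{\QI-C}\le K-g,
\end{equation}
and
\begin{equation}\label{eq:gap}
  |\QI(s,a)-\Qb(s,a)|\le K
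  \qquad\text{for all } s\in\cS,\ a\in B(s)\cup E(s).
\end{equation}
In particular, $\nrm{\QI-\Qb}\le K$ when $E(s)$ contains every OOD action at
each state.
\end{theorem}

The last assertion is Theorem~4 of \citet{liu2025}, with the constants read as
in its proof. It applies to every $\pi$ with $E(s)=\cA$, which for a policy of
full support is simply $E(s)=\Pi(s)$.

For smaller sets $E(s)$, the bound $K$ can fail outside $B(s)\cup E(s)$
(Subsection~\ref{sec:ablation}), and Eq.~\eqref{eq:capped} says by how much.
Since $\Qb-C=\max\{\Qb-V,0\}$, at every pair the difference $\Qb-\QI$ equals
$\max\{\Qb-V,0\}$ up to an error of at most $K-g$. The missing term is thus the
amount by which an unseen action beats all the logged ones.

\section{Examples}

One small MDP is enough to show that 1) Theorem~\ref{thm:gap} is attained,
2) the square in Theorem~\ref{thm:conv} is needed, and 3) the restriction on
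actions in Eq.~\eqref{eq:gap} cannot be dropped. The proofs in the Appendix do
not depend on this section.

\subsection{Settings}

Let $\cS=\{s_0,s_1\}$ and $\cA=\{0,1\}$, and let every transition lead to
$s_1$. The rewards are
\[
  r(s_0,0)=r(s_1,0)=0,\qquad r(s_0,1)=1,\qquad r(s_1,1)=-1 .
\]
The behavior policy always plays $0$, and the learned model is exact. Thus
$\ell=r_{\max}=1$, $\zeta_r=\zeta_P=\epsilon_P=0$, $V=0$ and $\Qb=r$.

\subsection{Sharpness}

Let $\pi$ always play $1$, and take $E(s)=\cA$ and $\delta\le0$. Then $g=1$ and
$K=(1+|\delta|)/(1-\gamma)$. Substitution in Eq.~\eqref{eq:ilb}, using
$\gamma K+|\delta|=K-1$, shows that the fixed point is
\[
  \QI(s_0,0)=\QI(s_1,0)=-\gamma K,\qquad
  \QI(s_0,1)=1-K,\qquad \QI(s_1,1)=-K .
\]
Both Eq.~\eqref{eq:capped} and Eq.~\eqref{eq:gap} are attained at $(s_0,1)$.

\subsection{Ablation Study}\label{sec:ablation}

\paragraph{Without the second application.}
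For any $\pi$, apply $\T$ to the constant functions $0$ and $1$. At $(s_0,1)$
the results are $\min\{1,0\}+\delta=\delta$ and
$\min\{1+\gamma,1\}+\delta=1+\delta$. The distance is still $1$, so $\T$ is not
a contraction in the supremum norm. The step that fails in \citet{liu2025} is
the case in which both minima select the cap.

\paragraph{Without covering the evaluated action.}
Let $\pi=\beta$, $E(s)=\{0\}$ and $\delta=0$, so that $K=0$. The fixed point is
$C=\min\{r,0\}$, and its gap to $\Qb$ at $(s_0,1)$ is $1$. Hence no proof can
give the bound on all pairs while measuring $\epsilon_\pi$ and $\epsilon_P$
only at the actions that $\pi$ plays. Reading $\epsilon_\pi$ as a distance
between probability vectors does not help. If $\pi$ plays $1$ with probability
$\eta\in(0,1-\gamma)$, the fixed point is still $C$, while the bound would be
$\eta/(1-\gamma)<1$.

\section{Conclusion}

The fixed point of ILQ approximates a capped version of the support-constrained
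optimum. Measuring the error against that version reduces the action-value gap
theorem to one inequality and keeps every constant. It also removes the
reliance on an invalid contraction claim, and isolates the bias that the cap
introduces on good unseen actions.

\appendix
\section{Appendix}

\subsection{Detailed Theoretical Analysis}

We treat convergence first. Its only role in the main theorem is to guarantee
that $\QI$ is well defined.

\begin{proof}[Proof of Theorem~\ref{thm:conv} (Convergence)]
Let $c=\nrm{Q_1-Q_2}$. By non-expansion, $\T Q_1$ and $\T Q_2$ differ by at
most $c$ everywhere, and by at most $\gamma c$ at in-sample pairs. Apply $\T$
again. By the first bound, the new in-sample values and the new imagined values
differ by at most $\gamma c$. By the second, so do the new caps. Hence
$\nrm{\T^2Q_1-\T^2Q_2}\le\gamma c$.

By Banach's theorem, $\T^2$ has a unique fixed point $\QI$, which attracts all
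its orbits. The function $\T\QI$ is also fixed by $\T^2$, so it equals $\QI$.
Every fixed point of $\T$ is fixed by $\T^2$, which gives uniqueness. Finally,
the even and the odd iterates of any $Q$ both tend to $\QI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap} (Action-value gap)]
Write $Q=\QI$ and $e=\nrm{Q-C}$.

\emph{One-step errors.} Eq.~\eqref{eq:opt} gives
$\nrm V\le r_{\max}+\gamma\nrm V$, so $\nrm V\le r_{\max}/(1-\gamma)$. It also
gives
\begin{align}
  \Qb(s,a)-V(s)
  &=r(s,a)-r(s,b_s)+\gamma\bigl[(PV)(s,a)-(PV)(s,b_s)\bigr],\label{eq:g}\\
  \widehat r+\gamma\widehat PV-\Qb
  &=(\widehat r-r)+\gamma(\widehat P-P)V.\label{eq:m}
\end{align}
By hypothesis 2 and Eq.~\eqref{eq:eps}, the quantity \eqref{eq:g} is at most
$g$ in absolute value for $a\in E(s)$. By hypothesis 3, the quantity
\eqref{eq:m} is at most $m$ in absolute value at OOD pairs.

\emph{Comparison.} We have $C\le V$ everywhere, and $C(s,a)\ge V(s)-g$ for $a$
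in the nonempty set $E(s)\cap\Pi(s)$. Thus $\nrm{M_\pi C-V}\le g$, and
non-expansion gives $\nrm{M_\pi Q-V}\le e+g$. Since $Q=\T Q$, it follows that
\begin{align}
  |Q-\Qb|&=\gamma\,|P(M_\pi Q-V)|\le\gamma(e+g)
    &&\text{at in-sample pairs},\label{eq:in}\\
  |y^Q_{\rm lmt}-V|&=|M_\beta Q-M_\beta\Qb|\le\gamma(e+g)
    &&\text{at all states, by \eqref{eq:in}},\label{eq:lmt}\\
  |y^Q_{\rm img}-\Qb|&\le\gamma\,|\widehat P(M_\pi Q-V)|+m\le\gamma(e+g)+m
    &&\text{at OOD pairs, by \eqref{eq:m}}.\label{eq:img}
\end{align}
At in-sample pairs $C=\Qb$, so Eq.~\eqref{eq:in} bounds $|Q-C|$. At OOD pairs
\[
  Q-C=\min\{y^Q_{\rm img},y^Q_{\rm lmt}\}-\min\{\Qb,V\}+\delta,
\]
and we apply non-expansion to Eqs.~\eqref{eq:lmt} and~\eqref{eq:img}.
Altogether,
\[
  e\le\gamma(e+g)+m+|\delta| .
\]
Adding $g$ to both sides and solving yields $e+g\le K$, which is
Eq.~\eqref{eq:capped}. For $a\in B(s)\cup E(s)$ we have $\Qb(s,a)\le V(s)+g$,
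hence $0\le\Qb(s,a)-C(s,a)\le g$. Therefore
$|Q(s,a)-\Qb(s,a)|\le e+g\le K$.
\end{proof}

\subsection{Limitations of Theoretical Results}

Like the theorem they reprove, these results concern the exact tabular operator
for a fixed policy $\pi$. They say nothing about neural approximation or a
sampled cap. Accuracy of the model at OOD pairs remains a hypothesis, and it
cannot be deduced from tabular data alone.

\end{document}
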